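\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{{\rm B}}
\newcommand{\M}{{\rm M}}
\newcommand{\D}{{\rm D}}
\newcommand{\UC}{\mathcal{UC}^2}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\bend}{bend}
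\newcommand{\prt}[1]{\smallskip\noindent{\it #1}.}

\title[The mappings obeying the Polyak convexity principle]
{A characterization of the mappings obeying the Polyak convexity
principle, with application to nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which mappings between Banach spaces obey the Polyak
convexity principle for uniformly convex sets of power type $2$. The
criterion compares the modulus of convexity of the sets with a pointwise
modulus, which measures how the mapping bends line segments. It is
necessary and sufficient, with the exact constant, and it applies to sets
that need not be small. Closedness of the images is proved instead of
assumed. So is smoothness: when the target has dimension at least two, a
continuous mapping obeying the principle has a surjective, locally
log-Lipschitz derivative, and the logarithm cannot be removed.
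Consequences for constrained nonconvex optimization are derived.
\end{abstract}

\maketitle

\section{Introduction}

A nonconvex extremum problem behaves much like a convex one when the joint
image of its objective and constraints is convex. This is a main reason
for asking when a nonlinear mapping preserves the convexity of a set.
B.T. Polyak \cite{Poly01} showed that a ${\rm C}^{1,1}$ mapping between
Hilbert spaces does so for small balls around a regular point. Versions
for balls in Banach spaces followed in \cite{BBPP12,Uder13}. A. Uderzo
\cite[Theorem 3.2]{Uder17} then replaced balls with sets $S$ whose modulus
of convexity is at least $c\epsilon^2$. He proved that $f(S)$ is uniformly
convex of power type $2$, provided that $f$ is ${\rm C}^{1,1}$ on an open
ball $U$ around $x_0$, $\D f(x_0)$ is onto,
\begin{equation}\label{in:old}
  \frac{\reg(f,x_0)\cdot\lip(\D f,U)}{8}<c,
\end{equation}
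$S$ lies close enough to $x_0$, and $f(S)$ is closed. The problem of
finding conditions that ensure closedness was left open there.

Several nonlocal results are available. A sufficient condition in Banach
spaces, again for ${\rm C}^{1,1}$ mappings with closed image, is given in
\cite{Uder14}. G.E. Ivanov \cite{Ivan20} proved that ${\rm C}^{1,1}$
covering mappings preserve strong convexity in Hilbert spaces, under a
suitable relation between the parameters, and obtained exact estimates of
the convexity parameters of images. Yu.S. Ledyaev \cite{Ledy19} derived
sufficient conditions from convexity criteria involving tangent and normal
cones. G. Rei{\ss}ig \cite[Theorem 3.2]{Reis07} gave a necessary and
sufficient condition for a ${\rm C}^{1,1}$ diffeomorphism to carry a given
set with ${\rm C}^{1,1}$ boundary onto a convex set, the image being
assumed closed.

The present paper identifies the whole class of mappings for which the
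principle holds. The left-hand side of \eqref{in:old} is replaced with a
derivative-free quantity $\bend(f,x_0)$, which never exceeds it and can be
finite for mappings outside ${\rm C}^{1,1}$. Let $f$ be merely continuous,
with a target of dimension at least two. The main result, Theorem
\ref{thm:main}, states that $f$ is open and satisfies $\bend(f,\cdot)\le
c_*$ if and only if, for every $c>c_*$, it carries each set with modulus
of convexity at least $c\epsilon^2$, lying well inside its domain, onto a
closed uniformly convex set of power type $2$ whose boundary points have
only one preimage in that set. Every such mapping is a ${\rm C}^1$
submersion with locally log-Lipschitz derivative. Among submersions, the
convexity of these images alone is equivalent to the bound on $\bend$.
Thus the closedness, smallness and ${\rm C}^{1,1}$ assumptions of
\cite{Uder17} are removed, and \eqref{in:old} gives way to the exact
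threshold. For ${\rm C}^{1,1}$ mappings between Hilbert spaces the
sufficiency part overlaps with \cite{Ivan20}, and no attempt is made here
to optimize the modulus of the image. To the best of our knowledge, the
exact threshold and the automatic smoothness are new even in the Euclidean
plane.

Section \ref{Sec:2} collects the tools on uniformly convex sets,
introduces the bending modulus and computes it for ${\rm C}^2$ mappings.
Section \ref{Sec:3} proves in turn sufficiency, necessity and smoothness,
and combines them into the main result. Section \ref{Sec:4} deals with
constrained optimization.

\section{Notations and preliminaries}\label{Sec:2}

Throughout, $\X$ and $\Y$ are nonzero real Banach spaces,
$\Omega\subseteq\X$ is nonempty and open, and $f:\Omega\to\Y$ is
continuous. We write $\B(x,r)$ for a closed ball, $\B(E,r)$ for the closed
$r$-enlargement of a set $E$, and $[a,b]$ for a line segment. The notation
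$E\Subset\Omega$ means that $\B(E,r)\subseteq\Omega$ for some $r>0$. The
least Lipschitz constant of $h$ on $U$ is $\lip(h,U)$. Second differences
are denoted by
$$
  \Delta_hf(x)=f(x+h)-2f(x)+f(x-h).
$$

A {\it submersion} is a continuously Fr\'echet differentiable mapping
whose derivative is everywhere onto. By the Lyusternik--Graves theorem
(see \cite{DonRoc14}), a submersion is open and, for each $x_0$, satisfies
$\dist(x,f^{-1}(y))\le k\|y-f(x)\|$ for $(x,y)$ near $(x_0,f(x_0))$. The
infimum of such constants $k$ is
$$
  \reg(f,x_0)=\sup_{\|y\|\le1}\inf\{\|x\|:\ \D f(x_0)x=y\}.
$$
We call a submersion {\it uniformly regular} on $E\subseteq\Omega$ if
there are $\sigma,\beta>0$ with
\begin{equation}\label{in:unifreg}
  \sigma\|y^*\|\le\|\D f(x)^*y^*\|\le\beta\|y^*\|,
  \quad\forall x\in E,\ \forall y^*\in\Y^*.
\end{equation}
This always holds on some neighbourhood of each point, hence on compact
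sets.

\begin{remark}\label{rem:tools}
(i) Ekeland's principle \cite{Ekel74} will be used in the following form.
If $\psi$ is continuous and bounded below on a complete metric space, then
for every point $x$ and every $\lambda>0$ there is $\hat x$ that minimizes
$\psi+\lambda d(\cdot,\hat x)$ and satisfies
$\psi(\hat x)+\lambda d(x,\hat x)\le\psi(x)$.

(ii) If $u$ is a ${\rm C}^1$ function with $\|\D u\|\ge\sigma>0$ on
$\B(x,t)$, then this ball contains a point $x'$ with
$u(x')\ge u(x)+\sigma t/2$. This is clear if $u$ is unbounded above on the
ball. Otherwise apply (i) to $-u$ with $\lambda=\sigma/2$, and note that
$\hat x$ cannot be an interior point.

(iii) Let $\omega(t)=t^{1/2}$ or $\omega(t)=t\log(1/t)$. Suppose that
$\|\Delta_hf(x)\|\le C\|h\|\omega(\|h\|)$ for $x$ near $\bar x$ and small
$h$. It is classical that $f$ is then ${\rm C}^1$ near $\bar x$, with
$\|\D f(x)-\D f(z)\|=O(\omega(\|x-z\|))$. Indeed, consecutive terms of the
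sequence $2^j(f(x+2^{-j}h)-f(x))$ differ by $2^j$ times a second
difference with step $2^{-j-1}h$. So the sequence has a limit $A_xh$, and
$$
  f(x+h)-f(x)-A_xh=O(\|h\|\omega(\|h\|)).
$$
Clearly $A_x(2h)=2A_xh$. The hypothesis at the midpoint of $x+2^{-j}h$ and
$x+2^{-j}k$ gives $A_xh+A_xk=A_x(h+k)$. Being additive and bounded near
the origin, $A_x$ is a bounded linear operator. The estimate of $A_x-A_z$
follows by expanding $f(z+k)$ at $x$ and at $z$, with $\|k\|=\|x-z\|$.
\end{remark}

\subsection{Uniformly convex sets}

For $a,b\in\X$ and $\kappa\ge0$, put $a_t=(1-t)a+tb$ and $s=\|a-b\|$.
Define the {\it central ball} and the {\it spindle}
$$
  \M_\kappa(a,b)=\B(a_{1/2},\kappa s^2),\qquad
  \Sigma_\kappa(a,b)=\bigcup_{t\in[0,1]}\B\bigl(a_t,4\kappa t(1-t)s^2\bigr).
$$
A point of the ball with index $t$ in this union is said to have {\it
parameter} $t$. A point may have several parameters.

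\begin{definition}
Given $c>0$, the class $\UC_c(\X)$ consists of the closed convex sets
$S\ne\X$, with at least two points, such that $\M_c(a,b)\subseteq S$ for
all $a,b\in S$. We set $\UC(\X)=\bigcup_{c>0}\UC_c(\X)$.
\end{definition}

These are the classes of \cite{Uder17}: the inclusion says that the
modulus of convexity of $S$ is at least $c\epsilon^2$. A set
$S\in\UC_c(\X)$ has interior points. It is bounded, for otherwise the
balls $\M_c(a,b)$ would cover $\X$. Comparing the diameters of these balls
with that of $S$ gives $\diam S\le1/(2c)$. The class $\UC_c(\X)$ is stable
under intersections having at least two points, and a homothety of ratio
$\lambda>0$ carries it to $\UC_{c/\lambda}(\X)$.

{\it From now on we assume that $\UC(\X)\ne\varnothing$}, since otherwise
there are no sets to be mapped. If $S\in\UC(\X)$ has the origin in its
interior, then $S\cap(-S)$ is the unit ball of an equivalent norm
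$|\cdot|$ with modulus of convexity of power type $2$. Hence $\X$ is
reflexive and, by a standard reformulation of power type $2$ (see
\cite{BaCaLi94}), there is $\mu\in(0,1/4]$ such that
\begin{equation}\label{in:norm}
  \Bigl|\frac{x+z}2\Bigr|^2\le\frac{|x|^2+|z|^2}2-\mu|x-z|^2,
  \quad\forall x,z\in\X.
\end{equation}
Given $\theta>0$, we may pass to $(\|\cdot\|^2+\epsilon|\cdot|^2)^{1/2}$
with small $\epsilon$, and change $\mu$, so as to have also
$\|\cdot\|\le|\cdot|\le(1+\theta)\|\cdot\|$.

\begin{remark}\label{rem:spindle}
(i) If $8\kappa s\le1$, the triangle inequality gives
$\Sigma_\kappa(a,b)\subseteq\B(a_{1/2},s/2)$ and, for each point $x$ with
parameter $t$,
\begin{equation}\label{in:param}
  ts/2\le\|x-a\|\le3ts/2,\qquad\|x-b\|\le s-ts/2.
\end{equation}

(ii) The closed sets $H_-=\B([a,a_{1/2}],\kappa s^2)$ and
$H_+=\B([a_{1/2},b],\kappa s^2)$ cover $\Sigma_\kappa(a,b)$. Since
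$t\mapsto\|x-a_t\|$ is convex, $H_-\cap H_+=\M_\kappa(a,b)$. Consequently,
every path from $a$ to $b$ in $\Sigma_\kappa(a,b)$ meets $\M_\kappa(a,b)$.
\end{remark}

Strong convexity in Euclidean and Hilbert spaces is commonly described by
means of lens-shaped hulls of two points (see \cite{Vial83,WebRei13}). The
next lemma provides a substitute in Banach spaces, with an arbitrarily
small loss in the constant.

\begin{lemma}\label{lem:spindle}
Let $0<\kappa<c$. There is $r>0$, depending only on $\X$, $\kappa$ and
$c$, such that whenever $0<\|a-b\|\le r$:
\begin{itemize}
\item[(i)] every $S\in\UC_c(\X)$ containing $a$ and $b$ contains
$\Sigma_\kappa(a,b)$;
\item[(ii)] there is $N\in\UC_\kappa(\X)$ with
$a,b\in N\subseteq\Sigma_c(a,b)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $2cr<1$. Let $m$ be the largest number in $[0,c]$ such that
$\Sigma_m(a,b)\subseteq S$ for all $a,b\in S$ with $s=\|a-b\|\le r$, and
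put $\tilde m=m(1-2cr)^2$. Fix such a pair, a unit vector $v$ and
$t\in[0,1/2]$. The point $b'=a_{1/2}+cs^2v$ is in $S$, and
$(1-2cr)s/2\le\|b'-a\|\le r$. The ball with index $2t$ in $\Sigma_m(a,b')$
is centered at $a_t+2tcs^2v$. Hence $a_t+\xi v\in S$ for some
$$
  \xi\ge2ts^2\bigl(c+\tilde m(1-2t)\bigr)\ge2(c+\tilde m)t(1-t)s^2.
$$
As $a$ and $b$ can be interchanged, the maximality of $m$ yields
$m\ge(c+\tilde m)/2$. Therefore $m\ge c/(1+4cr)$, which exceeds $\kappa$
for small $r$.

(ii) Fix $\theta>0$ with $\kappa(1+\theta)^3\le c$, and a norm satisfying
\eqref{in:norm} and $\|\cdot\|\le|\cdot|\le(1+\theta)\|\cdot\|$. Let
$8c^2r^2\le\mu\theta^2$. With $\xi(t)=4ct(1-t)s^2$, the set
$$
  N=\{a_t+w:\ t\in[0,1],\ |w|\le\xi(t)\}
$$
is closed and convex, and $a,b\in N\subseteq\Sigma_c(a,b)$. Take two of
its points, $x=a_t+w$ and $x'=a_{t'}+w'$. Put $d=|t-t'|s$, $e=|w-w'|$,
$\bar\xi=(\xi(t)+\xi(t'))/2$ and $\bar w=(w+w')/2$. Since
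$\xi((t+t')/2)=\bar\xi+cd^2$, the set $N$ contains the $|\cdot|$-ball
around $(x+x')/2$ of radius $\zeta=cd^2+\bar\xi-|\bar w|$. As
$\|x-x'\|\le d+e$, it suffices to show that
$\zeta\ge c(d+e)^2/(1+\theta)^2$.

If $e\le\theta d$, this follows from $|\bar w|\le\bar\xi$. If
$e>\theta d$, then $|\xi(t)-\xi(t')|\le4csd\le4cre/\theta$, so
\eqref{in:norm} gives
$$
  |\bar w|^2\le\bar\xi^2+\tfrac14(\xi(t)-\xi(t'))^2-\mu e^2
  \le\bar\xi^2-\tfrac12\mu e^2.
$$
Since $0<\bar\xi\le cr^2$, we obtain
$\zeta\ge\mu e^2/(4cr^2)\ge ce^2/\theta^2\ge c(d+e)^2/(1+\theta)^2$.
\end{proof}

The hypothesis of the following lemma is weak convexity in the sense of
Balashov and Repov\v s \cite{BalRep10}. Its proof is the usual bisection.

\begin{lemma}\label{lem:path}
Let $F\subseteq\X$ be closed and let $\kappa\rho\le1/10$. Suppose that
$F\cap\M_\kappa(a,b)\ne\varnothing$ whenever $a,b\in F$ and
$\|a-b\|\le\rho$. Then any two such points are joined by a path in
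$F\cap\B([a,b],2\kappa\|a-b\|^2)$.
\end{lemma}

\begin{proof}
Start from $[a,b]$, and repeatedly insert between any two consecutive
vertices a point of $F$ lying in their central ball. After $j$ steps the
edges have length at most $(3/5)^j\|a-b\|$. The next step moves the
dyadically parametrized polygon by at most $\kappa(9/25)^j\|a-b\|^2$. The
polygons thus converge uniformly, and their limit is the required path.
\end{proof}

\subsection{The bending modulus}

\begin{definition}
The {\it bending modulus} $\bend(f,x_0)\in[0,+\infty]$ of $f$ at
$x_0\in\Omega$ is the infimum of all $\kappa>0$ such that
\begin{equation}\label{in:bend}
  \M_\kappa(a,b)\cap f^{-1}\bigl([f(a),f(b)]\bigr)\ne\varnothing
\end{equation}
for all $a,b$ in some neighbourhood of $x_0$.
\end{definition}

The arguments in \cite{Poly01,Uder17} look near $(a+b)/2$ for a preimage
of the midpoint of $[f(a),f(b)]$. In \eqref{in:bend} any point of the
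segment is accepted, so a distortion along the segment costs nothing. For
instance, the projective mapping $x\mapsto x/(1+\la x^*,x\ra)$ has
bending modulus $0$, whereas at the origin the left-hand side of
\eqref{in:old} is at least $\|x^*\|/4$. Note that $\bend(f,\cdot)$ is
upper semicontinuous and is unaffected by renorming $\Y$.

\begin{proposition}\label{pro:formula}
Let $f$ be a submersion, $x_0\in\Omega$ and $A=\D f(x_0)$.
\begin{itemize}
\item[(i)] If $f$ is ${\rm C}^{1,1}$ on a neighbourhood $U$ of $x_0$, then
$$
  \bend(f,x_0)\le\tfrac18\reg(f,x_0)\lip(\D f,U).
$$
\item[(ii)] If $f$ is ${\rm C}^2$ near $x_0$ and $Q(e)=\D^2f(x_0)(e,e)$,
then
$$
  \bend(f,x_0)=\tfrac18\sup\{\la y^*,Q(e)\ra:\
  \|e\|=1,\ \|A^*y^*\|\le1,\ \la y^*,Ae\ra=0\}.
$$
\end{itemize}
\end{proposition}

\begin{proof}
Write $a=m-te$ and $b=m+te$, with $\|e\|=1$ and $t>0$. Assertion (i)
follows from the definition of $\reg(f,x_0)$ and the Taylor estimate
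$\|\frac12(f(a)+f(b))-f(m)\|\le\frac18\lip(\D f,U)\|a-b\|^2$.

For (ii), give $\Y$ the equivalent norm $\inf\{\|x\|:Ax=y\}$, whose dual
norm is $\|A^*y^*\|$. By the Hahn--Banach theorem, the supremum in (ii)
equals $q=\sup_{\|e\|=1}\dist(Q(e),\R Ae)$. Now $\|A\|=\reg(f,x_0)=1$.
Hence, with $I=[f(a),f(b)]$, we have
$\dist(m,f^{-1}(I))=(1+o(1))\dist(f(m),I)$ as $(m,t)\to(x_0,0)$. Taylor's
formula then gives, uniformly in $e$,
$$
  \frac{8\dist(m,f^{-1}(I))}{\|a-b\|^2}
  =\min_{|\lambda|\le2/t}\|Q(e)+\lambda\D f(m)e\|+o(1).
$$
Taking $m=x_0$ shows that $8\bend(f,x_0)\ge q$. Conversely, fix
$\eta\in(0,1)$. If $\|Ae\|\ge\eta$, the $\lambda$ minimizing
$\|Q(e)+\lambda Ae\|$ satisfy $|\lambda|\le2\|Q(e)\|/\eta$, so the above
minimum is at most $q+o(1)$. If $\|Ae\|<\eta$, there is $e'\in\ker A$ with
$\|e-e'\|<\eta$. As $\|Q(e')\|\le q\|e'\|^2$, the choice $\lambda=0$
bounds the minimum by $q+O(\eta)$. It remains to let $\eta\to0$.
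\end{proof}

Second derivatives along directions annihilated by $A^*y^*$ also occur in
the criterion of \cite[Theorem 3.2]{Reis07}.

\section{A characterization of the Polyak convexity principle}\label{Sec:3}

\subsection{Sufficiency}

A bound on $\bend(f,\cdot)$ gives information only at small scales, which
vary from point to point, and no compactness is available. The next lemma
makes this information global. It is in the spirit of the
Tietze--Nakajima theorem, and its first part is a discrete mountain pass
deformation. For the connectedness of sets that are weakly convex at all
relevant scales, see \cite{BalRep10}.

\begin{lemma}\label{lem:conn}
Let $S\in\UC_c(\X)$ be contained in $\Omega$. Let $f$ be a submersion
satisfying \eqref{in:unifreg} on $S$, with $\sup_S\bend(f,\cdot)<c$. If
$u=\la y^*,f(\cdot)\ra$ and $\|y^*\|=1$, then all the sets
$\{x\in S:u(x)\ge\tau\}$, $\tau\in\R$, are path-connected.
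\end{lemma}

\begin{proof}
Call $T\subseteq S$ {\it linked} if all the sets
$T^\tau=\{x\in T:u(x)\ge\tau\}$ are path-connected. Call a pair $a,b\in S$
{\it $\kappa$-good} if $u\ge\min\{u(a),u(b)\}$ at some point of
$\M_\kappa(a,b)$. This is implied by \eqref{in:bend}.

\prt{First part} Let $T\in\UC_{c'}(\X)$, $T\subseteq S$ and
$0<\kappa'<c'$. We show that $T$ is linked if, for some $\rho>0$, all
pairs in $T$ at distance at most $\rho$ are $\kappa'$-good.

We may assume $c'\rho\le1/10$. By Lemma \ref{lem:path}, points of $T^\tau$
at distance at most $\rho$ are joined by a path in $T^\tau$. Let
$a,b\in T^{\tau_0}$ with $\|a-b\|>\rho$, and suppose that they are joined
in $T^\tau$. This is true for some $\tau$, as $[a,b]$ is compact. By
uniform continuity we can select points $a=p_0,p_1,\dots,p_n$ on the path,
with $n\ge1$, such that $\|p_i-p_{i-1}\|=\rho/2$ and $\|p_n-b\|\le\rho/2$.
Each ball $\M_{\kappa'}(p_{i-1},p_i)$ meets $T^\tau$. By Remark
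\ref{rem:tools} (ii), there is $q_i\in\M_{c'}(p_{i-1},p_i)\subseteq T$
with
$$
  u(q_i)\ge\tau+\eta,\qquad\eta=\sigma(c'-\kappa')\rho^2/8.
$$
Since $q_i$ is within $\rho/40$ of $(p_{i-1}+p_i)/2$, consecutive points
of the chain $a,q_1,\dots,q_n,b$ are at distance at most $\rho$. Thus $a$
and $b$ are joined in $T^{\min\{\tau+\eta,\tau_0\}}$. After finitely many
repetitions they are joined in $T^{\tau_0}$.

\prt{Second part} Suppose that $T_0=S$ is not linked. Choose numbers
$$
  c=c_0>c_1>c_2>\dots>\kappa>\sup_S\bend(f,\cdot).
$$
Assume that $T_j\in\UC_{c_j}(\X)$ is a subset of $S$ which is not linked,
and take $\kappa'\in(c_{j+1},c_j)$. By the first part, $T_j$ contains
arbitrarily close pairs $a\ne b$ that are not $\kappa'$-good. For a close
enough pair, Lemma \ref{lem:spindle} (ii) gives $N\in\UC_{c_{j+1}}(\X)$
with $a,b\in N\subseteq\Sigma_{\kappa'}(a,b)$ and $\diam N\le2^{-j}$. Then
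$T_{j+1}=T_j\cap N$ belongs to $\UC_{c_{j+1}}(\X)$, and by Remark
\ref{rem:spindle} (ii) it is not linked.

The nested closed sets $T_j$ shrink to a point $\hat x\in S$. Since
$\bend(f,\hat x)<\kappa$, all pairs in $T_j$ are $\kappa$-good when $j$ is
large. This contradicts the first part.
\end{proof}

\begin{theorem}\label{thm:suff}
Let $f:\Omega\to\Y$ be a submersion and let $S\in\UC_c(\X)$, with
$S\subseteq\Omega$. Suppose that:
\begin{itemize}
\item[(i)] $f$ is uniformly regular on $S$, with constants $\sigma$ and
$\beta$;
\item[(ii)] $\bend(f,x)\le\kappa<c$ for every $x\in S$.
\end{itemize}
Then $f(S)$ is closed and convex, and each point of $\bd f(S)$ has exactly
one preimage in $S$. Moreover, there is $\gamma>0$, depending only on
$\X$, $c$ and $\kappa$, such that
\begin{equation}\label{in:ball}
  \B\Bigl(\frac{f(x_1)+f(x_2)}2,\ \sigma\gamma\|x_1-x_2\|^2\Bigr)
  \subseteq f(S),\quad\forall x_1,x_2\in S.
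\end{equation}
In particular, $f(S)\in\UC_{\sigma\gamma/\beta^2}(\Y)$.
\end{theorem}

\begin{proof}
Put $\eta=(c-\kappa)/4$ and $\kappa_i=\kappa+i\eta$. Fix $r\le1/(8c)$ for
which Lemma \ref{lem:spindle} applies to both pairs of constants
$(\kappa_1,\kappa_2)$ and $(\kappa_3,c)$. Let $K$ be the closed convex
hull of $f(S)$. It is bounded, because $f$ is $\beta$-Lipschitz on $S$.

\prt{First part} Let $u=\la y^*,f(\cdot)\ra$ with $\|y^*\|=1$. Let
$x,z\in S$ satisfy $u(z)\ge u(x)$, and let $0<s\le\min\{r,\|z-x\|\}$. We
claim that
\begin{equation}\label{in:gain}
  \sup_Su\ge u(x)+\frac{\sigma\eta s^2}2,\qquad
  \limsup_{S\ni x'\to x}\frac{u(x')-u(x)}{\|x'-x\|}\ge\sigma\eta s.
\end{equation}
By Lemma \ref{lem:conn}, there is $b\in S$ with $\|b-x\|=s$ and
$u(b)\ge u(x)$. Take $N\in\UC_{\kappa_1}(\X)$ with
$$
  x,b\in N\subseteq\Sigma_{\kappa_2}(x,b)\subseteq
  \Sigma_{\kappa_3}(x,b)\subseteq S.
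$$
Lemma \ref{lem:conn}, applied to $N$, gives a path from $x$ to $b$ in
$\Sigma_{\kappa_2}(x,b)$ on which $u\ge u(x)$. Suppose that a point $p$ of
this path has parameter $t\in(0,1)$. Then all points of
$\B(p,4\eta t(1-t)s^2)$ have parameter $t$ in $\Sigma_{\kappa_3}(x,b)$. By
Remark \ref{rem:tools} (ii) and \eqref{in:param}, there is $x'\in S$ with
$$
  u(x')\ge u(x)+2\sigma\eta t(1-t)s^2,\qquad\|x'-x\|\le3ts/2.
$$
The value $t=1/2$ occurs, by Remark \ref{rem:spindle} (ii). Arbitrarily
small $t>0$ occur too, by \eqref{in:param} applied to points $p\ne x$ near
$x$. This proves \eqref{in:gain}.

Given distinct $x_1,x_2\in S$, apply the first inequality in
\eqref{in:gain} to the one where $u$ is smaller, with
$s=2cr\|x_1-x_2\|$. This is allowed, as $\diam S\le1/(2c)$. With
$\gamma=\eta c^2r^2$, we find
$$
  \sup_Su\ge\frac{u(x_1)+u(x_2)}2+\sigma\gamma\|x_1-x_2\|^2.
$$
Since $y^*$ is an arbitrary unit functional, \eqref{in:ball} holds with
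$K$ in place of $f(S)$. In particular, $\inte K\ne\varnothing$.

\prt{Second part} We show that $\inte K\subseteq f(S)$. Let
$\B(y,\epsilon)\subseteq K$ with $\epsilon>0$. Put
$s=\min\{r,\epsilon/\beta\}$ and fix $\lambda\in(0,\sigma\eta s)$. By
Ekeland's principle, some $x\in S$ minimizes
$\|f(\cdot)-y\|+\lambda\|\cdot-x\|$ on $S$. The convex function
$$
  z\mapsto\|f(x)+\D f(x)(z-x)-y\|+\lambda\|z-x\|
$$
has the same directional derivatives at $x$, so it too is minimized on $S$
at $x$. Suppose that $f(x)\ne y$. The sum rule of convex analysis gives a
unit functional $y^*$ with $\la y^*,y-f(x)\ra=\|y-f(x)\|$ such that
$u=\la y^*,f(\cdot)\ra$ satisfies
$$
  \la\D u(x),z-x\ra\le\lambda\|z-x\|,\quad\forall z\in S.
$$
On the other hand, $\sup_Su\ge\la y^*,y\ra+\epsilon>u(x)+\epsilon$. So
there is $z\in S$ with $u(z)>u(x)+\epsilon$, and then
$\|z-x\|\ge\epsilon/\beta$. The second inequality in \eqref{in:gain}
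yields $\lambda\ge\sigma\eta s$, a contradiction.

\prt{Third part} Let $y\in\bd K$. By the second part, there are $x_n\in S$
with $f(x_n)\to y$. For any such sequence, \eqref{in:ball} for $K$ implies
$$
  \sigma\gamma\|x_n-x_k\|^2\le
  \Bigl\|\frac{f(x_n)+f(x_k)}2-y\Bigr\|\longrightarrow0.
$$
Thus every such sequence converges, and $y$ has exactly one preimage in
$S$. It follows that $f(S)=K$. The last assertion results from
\eqref{in:ball} and $\|f(x_1)-f(x_2)\|\le\beta\|x_1-x_2\|$.
\end{proof}

\begin{corollary}\label{cor:local}
Let $f$ be ${\rm C}^1$ near $x_0$, with $\D f(x_0)$ onto and
$\bend(f,x_0)<c$. Then there is $\rho>0$ such that $f(S)$ is closed and
belongs to $\UC(\Y)$ for every $S\in\UC_c(\X)$ with
$S\subseteq\B(x_0,\rho)$.
\end{corollary}

\begin{proof}
By the continuity of $\D f$ and the upper semicontinuity of
$\bend(f,\cdot)$, the hypotheses of Theorem \ref{thm:suff} hold near
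$x_0$.
\end{proof}

By Proposition \ref{pro:formula} (i), this contains \cite[Theorem
3.2]{Uder17} and shows that its closedness assumption is superfluous.

\subsection{Necessity}

\begin{proposition}\label{pro:nec}
Let $0<c<\kappa$. There is $r>0$, depending only on $\X$, $c$ and
$\kappa$, with the following property. Let $0<\|a-b\|\le r$ and
$U=\B(a,2\|a-b\|)\subseteq\Omega$. Suppose that $f(S)$ is convex with
nonempty interior for every $S\in\UC_c(\X)$ contained in $U$, and that one
of the following holds:
\begin{itemize}
\item[(i)] for each such $S$, no point of $\bd f(S)$ has two preimages in
$S$;
\item[(ii)] $f$ is a submersion and $\dim\Y\ge2$.
\end{itemize}
Then $a$ and $b$ satisfy \eqref{in:bend}.
\end{proposition}

\begin{proof}
Fix $c<c_1<c_2<c_3<\kappa$. Take $r\le1/(8\kappa)$ so small that Lemma
\ref{lem:spindle} applies, up to distance $2r$, to the pairs $(c,c_1)$,
$(c_2,c_3)$ and $(c_3,\kappa)$. Choose $N\in\UC_{c_3}(\X)$ with
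$a,b\in N\subseteq\Sigma_\kappa(a,b)$, and put
$F=N\cap f^{-1}([f(a),f(b)])$.

Suppose that \eqref{in:bend} fails. By Remark \ref{rem:spindle} (ii), $F$
splits into disjoint closed sets $F_-\ni a$ and $F_+\ni b$. By Ekeland's
principle, some $(p,q)\in F_-\times F_+$ minimizes on $F_-\times F_+$ the
function
$$
  (p',q')\mapsto\|p'-q'\|+\tfrac14(\|p'-p\|+\|q'-q\|).
$$
Put $d=\|p-q\|\in(0,r]$. If $x\in\Sigma_\kappa(p,q)$ has parameter
$t\in(0,1)$, then \eqref{in:param} gives
$\|x-q\|+\frac14\|x-p\|\le d-td/8$. Hence $x\notin F_-$, and symmetrically
$x\notin F_+$. Choose $N'\in\UC_{c_3}(\X)$ with
$p,q\in N'\subseteq\Sigma_\kappa(p,q)$, and put $T=N\cap N'$. Then
$T\in\UC_{c_3}(\X)$, and $p$, $q$ are the only points of $T$ mapped into
$[f(p),f(q)]$. As $f(T)$ is convex, $f(p)=f(q)$. Call this point $y$.

The set $\inte T$ is an increasing union of smaller homothetic copies of
$T$. So $f(\inte T)$ is convex with nonempty interior. Being dense in
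$f(T)$, it contains $\inte f(T)$. But $p,q\notin\inte T$, because
$\diam T=d$. Therefore $y\in\bd f(T)$, which is a contradiction in case
(i).

In case (ii), let $y^*\ne0$ support $f(T)$ at $y$, so that
$u=\la y^*,f(\cdot)\ra$ attains its maximum over $T$ at $p$ and at $q$. As
$\D u$ does not vanish, $u<u(q)$ on $\inte T$. Since
$\Sigma_{c_2}(p,q)\subseteq T$, differentiation at $p$ gives
\begin{equation}\label{in:tip}
  \la\D u(p),q-p\ra+4c_2d^2\|\D u(p)\|\le0.
\end{equation}
Because $f$ is open and $\dim\Y\ge2$, there are points $p'$ arbitrarily
close to $p$ with $u(p')=u(q)$ and $f(p')\ne y$. A point of
$\Sigma_{c_1}(p',q)$ with parameter $t\in(0,1)$ has the form
$$
  x=p'+t(q-p'+v),\qquad\|v\|\le4c_1(1-t)\|p'-q\|^2.
$$
By \eqref{in:tip} and $c_1<c_2$, we have $\la\D u(z),q-p'+v\ra<0$ for all
such $v$, whenever $z$ and $p'$ are near $p$. So there is $t_0>0$ such
that $u(x)<u(p')$ for $t\le t_0$ and all $p'$ near $p$. If moreover
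$\|p'-p\|<4t_0(c_2d^2-c_1\|p'-q\|^2)$, then for $t\ge t_0$
$$
  \|x-(1-t)p-tq\|<4c_2t(1-t)d^2,
$$
so that $x\in\inte T$ and again $u(x)<u(q)$.

Thus, for a suitable $p'$, the spindle $\Sigma_{c_1}(p',q)$ lies in $U$,
and on it $u$ takes the value $u(q)$ only at $p'$ and $q$. Take
$S\in\UC_c(\X)$ with $p',q\in S\subseteq\Sigma_{c_1}(p',q)$. Then $f(S)$
contains $f(p')$ and $y$ but not their midpoint, a contradiction.
\end{proof}

\subsection{Automatic smoothness}

We say that $\D f$ is {\it locally log-Lipschitz} if near each point
$$
  \|\D f(x)-\D f(z)\|=O\bigl(\|x-z\|\log(1/\|x-z\|)\bigr).
$$
The next proof borrows two classical devices. One is the construction of a
midpoint from the diagonals of a parallelogram, familiar from the
fundamental theorem of affine geometry. The other is Marchaud's passage
from third to second differences (see \cite[Chapter 2]{DeVLor93}).

\begin{proposition}\label{pro:smooth}
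Let $\dim\Y\ge2$ and $V=\B(x_0,R)\subseteq\Omega$, with $R>0$. Suppose
that:
\begin{itemize}
\item[(i)] for some $\kappa>0$, \eqref{in:bend} holds for all $a,b\in V$;
\item[(ii)] the image of each nonempty open subset of $V$ has interior
points.
\end{itemize}
Then there are $\rho,H>0$, depending only on $\X$, $\kappa$ and $R$, such
that on $\inte\B(x_0,\rho)$ the mapping $f$ is a submersion with locally
log-Lipschitz derivative, and
\begin{equation}\label{in:harnack}
  \|\D f(z)^*y^*\|\le H\|\D f(x)^*y^*\|,\quad
  \forall x,z\in\inte\B(x_0,\rho),\ \forall y^*\in\Y^*.
\end{equation}
\end{proposition}

\begin{proof}
After renorming $\X$, changing $\kappa$ and reducing $R$, we may assume
that $\|\cdot\|$ satisfies \eqref{in:norm} and that $20\kappa R\le\mu$.
Then $V\in\UC_\kappa(\X)$. Hence, for every closed convex $E\subseteq\Y$,
the set $F=V\cap f^{-1}(E)$ satisfies the hypothesis of Lemma
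\ref{lem:path} for all of its pairs. Put $V'=\inte\B(x_0,R/2)$,
$V''=\inte\B(x_0,R/4)$ and $L=2\kappa/\mu$. Below, the constants $C_i$ and
the small radius $r_0>0$ depend only on $\mu$, $\kappa$ and $R$. The
letter $u$ stands for $\la y^*,f(\cdot)\ra$ with $y^*\ne0$. By (ii), $u$
is not constant on any nonempty open subset of $V$.

\prt{First part: separation} For a unit functional $p\in\X^*$ put
$$
  P(x,p)=\{z\in V:\ \la p,z-x\ra>L\|z-x\|^2\}.
$$
Let $F\ne\varnothing$ be as above and let $x\in V\setminus F$. We claim
that $F\cap P(x,p)=\varnothing$ for some $p$. Consider the nonnegative
$1$-Lipschitz function
$$
  G(z)=\inf_{a\in F}\{\|z-a\|+L\|a-x\|^2\},\quad z\in\X.
$$
For $a,b\in F$ and $m\in F\cap\M_\kappa(a,b)$, inequality \eqref{in:norm}
gives
\begin{align*}
  \|m-x\|^2&\le\|\tfrac{a+b}2-x\|^2+4R\kappa\|a-b\|^2\\
  &\le\tfrac12(\|a-x\|^2+\|b-x\|^2)-\tfrac\mu2\|a-b\|^2.
\end{align*}
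Also, $\|\frac{z+z'}2-m\|\le\frac12(\|z-a\|+\|z'-b\|)+\kappa\|a-b\|^2$. As
$L\mu/2=\kappa$, the function $G$ is midpoint convex, hence convex. A
subgradient $p$ of $G$ at $x$ satisfies $\|p\|\le1$ and
$$
  \la p,a-x\ra\le L\|a-x\|^2-G(x),\quad\forall a\in F.
$$
Along a minimizing sequence for $G(x)$, the right-hand side equals
$-\|a-x\|+o(1)$. Since $\dist(x,F)>0$, this forces $\|p\|=1$, and the
claim follows.

Next, for $x,x'\in V'$ and unit functionals $p,p'$, we show that
\begin{equation}\label{in:disj}
  P(x,p)\cap P(x',-p')=\varnothing\ \Longrightarrow\
  \|p-p'\|\le C_1\|x-x'\|^{1/2}.
\end{equation}
The norm of $\lambda p-(1-\lambda)p'$, $\lambda\in[0,1]$, is at least
$|2\lambda-1|$ and at least $\|p-p'\|/2-|2\lambda-1|$. So it is at least
$\|p-p'\|/4$. By separation and reflexivity, there is $e$ with
$\|e\|\le1$ at which both $p$ and $-p'$ are at least $\|p-p'\|/4$. Put
$d=\|x-x'\|$. For $0<t\le R/2$, the point $x+te$ lies outside one of the
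two sets, whence $t\|p-p'\|/4\le d+L(t+d)^2$. Now take $t=\sqrt{Rd}/2$, or
let $t\to0$ if $d=0$.

\prt{Second part: normals to the level sets} Given $x\in V'$, choose
$x_n,x_n'\to x$ in $V'$ and $\tau_n$ with $u(x_n')<\tau_n<u(x_n)$. The
first part gives unit functionals $p_n,p_n'$ such that $u>\tau_n$ on
$P(x_n,p_n)$ and $u<\tau_n$ on $P(x_n',-p_n')$. By \eqref{in:disj},
$\|p_n-p_k'\|\le C_1\|x_n-x_k'\|^{1/2}$ whenever $\tau_n\ge\tau_k$, and in
particular for $n=k$. Hence $(p_n)$ and $(p_n')$ converge to one unit
functional $\nu(x)$. In the limit, $u\ge u(x)$ on $P(x,\nu(x))$ and
$u\le u(x)$ on $P(x,-\nu(x))$.

Let $x,z\in V'$ and $u(z)\le u(x)$. Then $u$ is constant on
$P(x,\nu(x))\cap P(z,-\nu(z))$. This set is open relative to $V$, so it is
empty. Each of the two sets has its base point in its closure, so
$z\notin P(x,\nu(x))$ and $x\notin P(z,-\nu(z))$. We conclude that, for
all $x,z\in V'$,
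\begin{gather}
  \|\nu(x)-\nu(z)\|\le C_1\|x-z\|^{1/2},\label{in:holder}\\
  \pm\la\nu(x),z-x\ra>L\|z-x\|^2\ \Longrightarrow\ \pm(u(z)-u(x))>0.
  \label{in:sign}
\end{gather}
Together these imply that, for $x\in V'$, $t\le R$ and
$z,z'\in V'\cap\B(x,t)$,
\begin{equation}\label{in:mon}
  \la\nu(x),z'-z\ra>C_2t^{3/2}\ \Longrightarrow\ u(z')>u(z).
\end{equation}

\prt{Third part: midpoints} Let $a\in V''$, $0<r=\|h\|\le r_0$ and
$\la\nu(a),h\ra\ge r/4$. We prove that, with $\epsilon=C_3r^{1/2}$,
\begin{equation}\label{in:mid}
  u\bigl(a+(\tfrac12-4\epsilon)h\bigr)<\frac{u(a)+u(a+h)}2<
  u\bigl(a+(\tfrac12+4\epsilon)h\bigr).
\end{equation}
Put $b=a+h$. By \eqref{in:sign}, $u(b)>u(a)$. Since $\dim\Y\ge2$, there is
$z^*\ne0$ such that $w=\la z^*,f(\cdot)\ra$ satisfies $w(a)=w(b)$. Let
$\nu'$ be the normal associated with $w$ at $a$. By \eqref{in:sign},
$|\la\nu',h\ra|\le Lr^2$. Take $k_0$ with $\|k_0\|=\la\nu',k_0\ra=r$, and
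put
$$
  k=k_0-\frac{\la\nu(a),k_0\ra}{\la\nu(a),h\ra}\,h.
$$
Then $\|k\|\le5r$, $\la\nu(a),k\ra=0$ and $\la\nu',k\ra\ge r/2$, for $r_0$
small.

Write $\pi(s,t)=a+sh+tk$. Say that $z$ is {\it close to}
$(s,t)\in[-1,2]^2$ if $\|z-\pi(s,t)\|\le100\kappa r^2$. Choose $C_3$
large, and then $r_0$ so small that $\epsilon\le1/16$ and all these points
lie in $V'\cap\B(a,13r)$. By \eqref{in:mon}, if $z$ is close to $(s,t)$
and $z'$ is close to $(s',t')$, then
\begin{equation}\label{in:grid}
  s'\ge s+\epsilon\Rightarrow u(z')>u(z),\qquad
  t'\ge t+\epsilon\Rightarrow w(z')>w(z).
\end{equation}
For this part only, normalize by increasing affine changes so that
$u(a)=0$, $u(b)=1$ and $w(a)=w(b)=0$. Put $a'=\pi(\epsilon,1+\epsilon)$,
$b'=\pi(1+\epsilon,1)$ and $\theta=w(\pi(\frac12,\frac12))$. By
\eqref{in:grid},
$$
  u(a')>0,\qquad u(b')>1,\qquad w(a')>w(b')>\theta>0.
$$
Lemma \ref{lem:path} gives a path from $a$ to $b'$ mapped into
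$[f(a),f(b')]$, and a path from $b$ to $a'$ mapped into $[f(b),f(a')]$.
Take points $o_1$ on the first and $o_2$ on the second at which
$w=\theta$. Then
$$
  u(o_1)=\frac{\theta\,u(b')}{w(b')}>\frac\theta{w(a')},\qquad
  u(o_2)=1-\frac{\theta\,(1-u(a'))}{w(a')}>1-\frac\theta{w(a')}.
$$
So $u(o_i)>1/2$ for at least one $i$. Both $[a,b']$ and $[b,a']$ have
length at most $7r$. Hence $o_i$ is close to some $(s_i,t_i)$ with
$\pi(s_i,t_i)$ on the corresponding segment, which gives
$s_1\le t_1+\epsilon$ and $s_2\le1-t_2+2\epsilon$. By \eqref{in:grid},
$|t_i-\frac12|<\epsilon$, and so $s_i\le\frac12+3\epsilon$. One more use
of \eqref{in:grid} gives $u(\pi(\frac12+4\epsilon,0))>1/2$. This is the
second inequality in \eqref{in:mid}. The first follows on replacing
$(s,u)$ with $(1-s,1-u)$, which preserves \eqref{in:grid}.

\prt{Fourth part: differentiability} For $x\in V''$, let $e_x$ be a unit
vector with $\la\nu(x),e_x\ra=1$, and put $\phi_x(t)=u(x+te_x)-u(x)$. If
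$r_0$ is small, \eqref{in:holder} and \eqref{in:sign} show that $\phi_x$
is strictly increasing on $[0,r_0]$, and \eqref{in:mon} gives
\begin{equation}\label{in:dom}
  u(z)-u(x)\le\phi_x(2\|z-x\|),\quad\forall z\in\B(x,r_0/2).
\end{equation}
Given $t_0\in(0,r_0]$, define $t_j$ by $\phi_x(t_j)=2^{-j}\phi_x(t_0)$. By
\eqref{in:mid}, $|2t_{j+1}/t_j-1|\le8C_3t_j^{1/2}\le1/2$. In particular
$t_j\le(3/4)^jr_0$, so these errors are summable. For $r_0$ small, it
follows that $1/2\le2^jt_j/t_0\le2$ for all $j$. By monotonicity,
\begin{equation}\label{in:ratio}
  \frac{\phi_x(t_0)}{4t_0}\le\frac{\phi_x(t)}t\le
  \frac{4\phi_x(t_0)}{t_0},\qquad0<t\le t_0\le r_0.
\end{equation}

Fix $\bar x\in V''$. From now on, constants implicit in $O(\cdot)$ may
depend on $f$ and $\bar x$, but they are uniform for $x$ near $\bar x$ and
bounded $y^*$. Choose $t_0$ such that $f$ is bounded on $\B(\bar x,2t_0)$.
Then \eqref{in:dom} and \eqref{in:ratio}, applied to all unit $y^*$, show
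that $f$ is Lipschitz near $\bar x$. Now apply \eqref{in:mid} to the
segment $[x-h,x+h]$. In view of \eqref{in:holder}, it gives
$\Delta_hu(x)=O(\|h\|^{3/2})$ for small $h$ with
$\la\nu(\bar x),h\ra\ge\|h\|/2$. For an arbitrary small $h$, put
$k=3\|h\|e_{\bar x}$. The vectors $k$ and $k\pm h$ satisfy the last
restriction, and
\begin{equation}\label{eq:ident}
  2\Delta_hu(x)=\Delta_{k+h}u(x)+\Delta_{k-h}u(x)
  -\Delta_ku(x+h)-\Delta_ku(x-h).
\end{equation}
Hence $\Delta_hf(x)=O(\|h\|^{3/2})$. By Remark \ref{rem:tools} (iii), $f$
is ${\rm C}^1$ on $V''$, and $\D f$ is locally H\"older with exponent
$1/2$.

By \eqref{in:sign}, $\D u(x)=\|\D u(x)\|\nu(x)$, so
$\phi_x'(0)=\|\D u(x)\|$. Let $t\to0$ in \eqref{in:ratio} and use
\eqref{in:dom} for $\pm u$. This yields, for $x\in V''$,
\begin{equation}\label{in:osc}
  |u(z)-u(x)|\le8\|\D u(x)\|\,\|z-x\|,\quad\forall z\in\B(x,r_0/2).
\end{equation}
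By (ii), $f(\B(x,r_0/2))$ contains a ball of some radius $\zeta>0$. So
\eqref{in:osc} gives $\zeta\|y^*\|\le4r_0\|\D f(x)^*y^*\|$ for all $y^*$,
and $\D f(x)$ is onto. If $x,z\in V''$ and $t=\|z-x\|\le r_0/4$, then
\eqref{in:ratio} and \eqref{in:osc} give
$$
  t\|\D u(z)\|\le4\bigl(u(z+te_z)-u(z)\bigr)\le96\,t\|\D u(x)\|.
$$
This proves \eqref{in:harnack}.

\prt{Fifth part: the modulus of continuity of $\D f$} Let $x$ be near
$\bar x$, let $r>0$ be small, and let $\|z-x\|$ and $\|v\|$ be $O(r)$. We
first show that
\begin{equation}\label{in:tang}
  \la\D u(x),v\ra=0\ \Longrightarrow\ \Delta_vu(z)=O(r^2).
\end{equation}
Write $v=v'+te_z$ with $t=\la\nu(z),v\ra$. Then $\la\nu(z),v'\ra=0$, and
$t=O(r^{3/2})$ by \eqref{in:holder}. By \eqref{in:sign}, there is
$\xi=O(r^2)$ with $u(z\pm v'-\xi e_z)<u(z)<u(z\pm v'+\xi e_z)$. So
$u(z\pm v')=u(z)+O(r^2)$. The H\"older continuity of $\D u$ gives
$$
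  u(z\pm v)=u(z\pm v')\pm t\la\D u(z),e_z\ra+O(|t|r^{1/2}).
$$
Adding the two expansions proves \eqref{in:tang}.

Next we prove that, with $r=\|h\|$,
\begin{equation}\label{in:third}
  \Delta_hf(x+h)-\Delta_hf(x)=O(r^2).
\end{equation}
Put $A=\D f(x)$. If $Ah=0$, this follows from \eqref{in:tang}. Otherwise,
take a unit $y_1^*$ with $\la y_1^*,Ah\ra=\|Ah\|$. Every unit functional
has the form $\lambda y_1^*+y_0^*$, with $|\lambda|\le1$ and
$\la y_0^*,Ah\ra=0$. By \eqref{in:tang}, it is thus enough to test
\eqref{in:third} against $y_1^*$.

Choose $y\in\ker y_1^*$ with $\|y\|=\|Ah\|$, and $k=O(r)$ with $Ak=y$.
Since $\|y-\lambda Ah\|\ge\max\{|\lambda|,1-|\lambda|\}\|y\|\ge\|y\|/2$
for all $\lambda$, there is $y_2^*$ with $\|y_2^*\|\le2$,
$\la y_2^*,Ah\ra=0$ and $\la y_2^*,y\ra=\|y\|$. Put
$u_i=\la y_i^*,f(\cdot)\ra$. By \eqref{in:tang}, the four functions
$$
  \Delta_ku_1,\qquad\Delta_hu_2,\qquad\Delta_{k+h}(u_1-u_2),\qquad
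  \Delta_{k-h}(u_1+u_2)
$$
are $O(r^2)$ within distance $O(r)$ of $x$. With
$\chi(z)=u_2(z+k)-u_2(z-k)$, identity \eqref{eq:ident} therefore gives
\begin{align*}
  2\Delta_hu_1(z)&=\Delta_{k+h}u_2(z)-\Delta_{k-h}u_2(z)+O(r^2)\\
  &=\chi(z+h)-\chi(z-h)+O(r^2).
\end{align*}
Subtracting the cases $z=x+h$ and $z=x$, we find
$$
  2\Delta_hu_1(x+h)-2\Delta_hu_1(x)
  =\Delta_h\chi(x+h)+\Delta_h\chi(x)+O(r^2)=O(r^2).
$$
This proves \eqref{in:third}. Applying it to $\pm h$, we obtain
$$
  \Delta_{2h}f(x)=\Delta_hf(x+h)+2\Delta_hf(x)+\Delta_hf(x-h)
  =4\Delta_hf(x)+O(r^2).
$$
So $\|\Delta_hf(x)\|/\|h\|^2$ changes by $O(1)$ when $h$ is doubled. After
$O(\log(1/r))$ doublings the step has a fixed size, and the quotient is
$O(1)$. Hence $\Delta_hf(x)=O(r^2\log(1/r))$, and Remark \ref{rem:tools}
(iii) completes the proof.
\end{proof}

\subsection{The main result}

The three ingredients can now be combined. Estimate \eqref{in:harnack}
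also serves to dispose of the uniform regularity assumed in Theorem
\ref{thm:suff}.

\begin{theorem}\label{thm:main}
Let $\X$ and $\Y$ be Banach spaces with $\UC(\X)\ne\varnothing$ and
$\dim\Y\ge2$. Let $f:\Omega\to\Y$ be continuous on an open set
$\Omega\subseteq\X$, and let $c_*\ge0$. Denote by $\mathcal A$ the family
of all sets $S\Subset\Omega$ that belong to $\UC_c(\X)$ for some $c>c_*$.
The following assertions are equivalent:
\begin{itemize}
\item[(a)] $f$ is open and $\bend(f,x)\le c_*$ for every $x\in\Omega$;
\item[(b)] for every $S\in\mathcal A$, the set $f(S)$ is closed and
belongs to $\UC(\Y)$, and each point of $\bd f(S)$ has exactly one
preimage in $S$;
\item[(c)] for every $S\in\mathcal A$, the set $f(S)$ is convex with
nonempty interior, and no point of $\bd f(S)$ has two preimages in $S$;
\item[(d)] $f$ is a submersion and $f(S)$ is convex for every
$S\in\mathcal A$.
\end{itemize}
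If they hold, then $\D f$ is locally log-Lipschitz and $f$ is uniformly
regular on every $S\in\mathcal A$.
\end{theorem}

\begin{proof}
Clearly (b) implies (c). Assume (c) or (d). In case (d) the images $f(S)$
have interior points, since submersions are open. Proposition
\ref{pro:nec}, applied with arbitrary $\kappa>c>c_*$, gives
$\bend(f,\cdot)\le c_*$. Every nonempty open subset of $\Omega$ contains a
member of $\mathcal A$, so its image has interior points. By Proposition
\ref{pro:smooth}, $f$ is a submersion, hence open. Thus (a) holds.

Assume (a). By Proposition \ref{pro:smooth}, $f$ is a submersion with
locally log-Lipschitz derivative. Theorem \ref{thm:suff} will give (b) and
(d) once $f$ is shown to be uniformly regular on each $S\in\mathcal A$.

We first make the following claim. Let $E$ be bounded and convex, and let
$\epsilon>0$. Suppose that, for each $x\in E$, the ball $\B(x,\epsilon)$
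lies in $\Omega$ and $f$ is uniformly regular on it, with constants that
may depend on $x$. Then $f$ is uniformly regular on $E$.

To see this, let $r$ be given by Proposition \ref{pro:nec} for $c=c_*+1$
and $\kappa=c_*+2$, and put $R=\min\{r/2,\epsilon/5\}$. For $x\in E$,
Theorem \ref{thm:suff} applies to all sets of $\UC_c(\X)$ contained in
$\B(x,\epsilon)$. By Proposition \ref{pro:nec}, \eqref{in:bend} then holds
for all $a,b\in\B(x,R)$. So \eqref{in:harnack} holds around every point of
$E$, with the same $\rho$ and $H$. Any segment in $E$ can be cut into a
bounded number of pieces shorter than $\rho$. Hence the values of
$\|\D f(\cdot)^*y^*\|$ at any two points of $E$ differ by a bounded
factor, independent of $y^*$. This proves the claim.

Suppose now that $f$ is not uniformly regular on $E_0=S\in\mathcal A$, and
let $\B(S,\epsilon)\subseteq\Omega$. Repeated use of the claim produces
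balls $E_j=\B(x_j,2^{-j-1}\epsilon)$, $j\ge1$, with $x_j\in E_{j-1}$, on
none of which $f$ is uniformly regular. They lie in $\B(S,\epsilon/2)$,
and their centers converge to a point of $\Omega$. But a submersion is
uniformly regular on a neighbourhood of that point, a contradiction.
\end{proof}

Some comments on sharpness are in order. Let $f$ be a submersion with
$\dim\Y\ge2$. If $0<c<\bend(f,x_0)$, then by Proposition \ref{pro:nec}
every neighbourhood of $x_0$ contains a set of $\UC_c(\X)$ with nonconvex
image. So the threshold in Corollary \ref{cor:local} is exact for each
single mapping.

In the borderline case, where $\bend(f,\cdot)\le c$, $S\in\UC_c(\X)$ and
$S\subseteq\Omega$, Theorem \ref{thm:main} applies to the smaller
homothetic copies of $S$ that exhaust $\inte S$. So $f(\inte S)$ and
$\cl f(S)$ are convex. If $\dim\X<\infty$, it follows that $f$ carries all
sets of $\UC_c(\X)$ in $\Omega$ onto convex sets if and only if
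$\bend(f,\cdot)\le c$. In infinite dimension, we make no assertion about
$f(S)$ itself in this borderline case.

The function $t\mapsto t^3$ on $\R$ shows that the assumption
$\dim\Y\ge2$ is needed in Theorem \ref{thm:main}. The condition on
preimages in (c) is void for injective mappings, but it cannot be dropped
in general. Indeed, by \cite[Theorem A]{Pasz24} there is a continuous
curve $\Gamma:[0,1]\to\R^2$ carrying each nondegenerate interval onto a
convex set with nonempty interior. For $x^*\ne0$, the mapping
$\Gamma(\la x^*,\cdot\ra)$ on the slab $\{0<\la x^*,\cdot\ra<1\}$ has the
remaining properties in (c), yet it is not a submersion.

Finally, the class described by Theorem \ref{thm:main} is not contained in
${\rm C}^{1,1}$, and the logarithm is unavoidable.

\begin{example}
In the Euclidean space $\R^n$, $n\ge2$, let $\psi(x)=x_1\log\|x\|$, with
$\psi(0)=0$. Near the origin define
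$$
  f(x)=\frac{x}{1+\psi(x)}.
$$
This mapping is ${\rm C}^1$, and $\D f(0)$ is the identity. For $a=m-h$
and $b=m+h$, the point $y=(a+b)/(2+\psi(a)+\psi(b))$ lies in
$[f(a),f(b)]$, and $\|y-f(m)\|=O(\|m\|\,|\Delta_h\psi(m)|)$. If
$\|m\|\ge2\|h\|$, then $\Delta_h\psi(m)=O(\|h\|^2/\|m\|)$, because
$\D^2\psi(x)=O(1/\|x\|)$. Otherwise $\Delta_h\psi(m)=O(\|h\|)$, because
$\Delta_h\psi(m)$ is continuous and positively homogeneous of degree one
in $(m,h)$. In both cases $\|y-f(m)\|=O(\|h\|^2)$. By metric regularity,
$\bend(f,0)<+\infty$. So (a) holds on a neighbourhood of the origin, for
some $c_*$. However, as $t\to0^+$,
$$
  \frac{\partial f_1}{\partial x_1}(t,0,\dots,0)
  =\frac{1-t}{(1+t\log t)^2}=1+(2+o(1))\,t\log\frac1t.
$$
\end{example}

\section{Applications to optimization}\label{Sec:4}

Consider the problem
$$
  \min_{x\in S}\varphi(x)\quad\hbox{subject to}\quad g(x)\in C,
  \leqno({\mathcal P})
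$$
where $\varphi:\Omega\to\R$, $g:\Omega\to\Y$, and $C\subseteq\Y$ is closed
and convex. Its Lagrangian is
${\rm L}(y^*,x)=\varphi(x)+\la y^*,g(x)\ra$, and ${\rm N}(C,y)$ denotes
the normal cone to $C$ at $y$. The image space argument of
\cite{Poly01,Uder17}, combined with Theorem \ref{thm:suff}, strengthens
\cite[Theorem 4.3]{Uder17}. The set $S$ need not be small, no closedness
is assumed, and uniqueness and quadratic growth are obtained as well.

\begin{theorem}\label{thm:opt}
Suppose that $f=(\varphi,g):\Omega\to\R\times\Y$ and $S$ satisfy the
hypotheses of Theorem \ref{thm:suff}, and that $g(x_0)\in C$ for some
$x_0\in\inte S$. Then:
\begin{itemize}
\item[(i)] $({\mathcal P})$ has exactly one global solution $\bar x$, and
$\bar x\in\bd S$;
\item[(ii)] there are $y^*\in{\rm N}(C,g(\bar x))$ and $\alpha>0$ such
that
$$
  {\rm L}(y^*,x)\ge{\rm L}(y^*,\bar x)+\alpha\|x-\bar x\|^2,
  \quad\forall x\in S;
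$$
\item[(iii)] if $C$ is a cone, with negative dual cone $C^\ominus$, then
$$
  \varphi(\bar x)=\max_{z^*\in C^\ominus}\ \inf_{x\in S}{\rm L}(z^*,x).
$$
\end{itemize}
\end{theorem}

\begin{proof}
The space $\R\times\Y$ is isomorphic to a quotient of $\X$, so it is
reflexive. By Theorem \ref{thm:suff}, the nonempty set
$f(S)\cap(\R\times C)$ is weakly compact. Minimizing the first coordinate
on it gives a solution $\bar x$.

The convex set $(-\infty,\varphi(\bar x)]\times C$ does not meet
$\inte f(S)$. So there is $(\lambda,y^*)\ne0$ with
$$
  \lambda\varphi(x)+\la y^*,g(x)\ra\ge\lambda t+\la y^*,y\ra,\quad
  \forall x\in S,\ \forall t\le\varphi(\bar x),\ \forall y\in C.
$$
Clearly $\lambda\ge0$. If $\lambda=0$, then $x_0$ is an interior minimizer
of $\la y^*,g(\cdot)\ra$, which is impossible as $f$ is a submersion. So
we may take $\lambda=1$. The choice $x=\bar x$, $t=\varphi(\bar x)$ gives
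$y^*\in{\rm N}(C,g(\bar x))$. The choice $(t,y)=f(\bar x)$ shows that
$\bar x$ minimizes ${\rm L}(y^*,\cdot)$ on $S$. This function has no
critical points, so $\bar x\in\bd S$. By \eqref{in:ball},
$$
  \frac{{\rm L}(y^*,x)+{\rm L}(y^*,\bar x)}2
  -\sigma\gamma\|(1,y^*)\|\,\|x-\bar x\|^2\ge{\rm L}(y^*,\bar x),
  \quad\forall x\in S,
$$
which is (ii). For feasible $x$ we have $\la y^*,g(x)-g(\bar x)\ra\le0$,
whence $\varphi(x)\ge\varphi(\bar x)+\alpha\|x-\bar x\|^2$. This gives
uniqueness. If $C$ is a cone, then $y^*\in C^\ominus$ and
$\la y^*,g(\bar x)\ra=0$. So (iii) follows from (ii) and weak duality.
\end{proof}

\begin{example}
Take the data of \cite[Example 4.5]{Uder17}, namely
$\varphi(x)=x_1^2-x_2^2$ and $g(x)=x_1^2+x_2^2-1$, on the open positive
quadrant of the Euclidean plane. For $f=(\varphi,g)$ we have
$\D f(x)^{-1}\D^2f(x)(e,e)=(e_1^2/x_1,e_2^2/x_2)$. Proposition
\ref{pro:formula} (ii) gives
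$$
  \bend(f,x)=\frac18\max_{\|e\|=1}
  \Bigl|e_1e_2\Bigl(\frac{e_1}{x_1}-\frac{e_2}{x_2}\Bigr)\Bigr|
  \le\frac1{8\sqrt2\,\min\{x_1,x_2\}},
$$
with equality when $x_1=x_2$. Hence Theorem \ref{thm:opt} applies to every
$S\in\UC_c(\R^2)$ that has a feasible interior point and lies in the
region $\min\{x_1,x_2\}>1/(8\sqrt2\,c)$. At $x_0=(1/\sqrt2,1/\sqrt2)$,
condition \eqref{in:old} requires $c>\sqrt2/8$, whereas the exact
threshold is $1/8$. For $c>1/8$, all sets of $\UC_c(\R^2)$ close enough to
$x_0$ have uniformly convex images. For $c<1/8$, every neighbourhood of
$x_0$ contains one whose image is not convex.
\end{example}

\end{document}
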